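# Which Payoffs of Pooled Demand Can Be Approximated When Data Is Given by a Joint CDF Oracle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vendor serves $n$ markets from one stock. Halman, Orlin, and Simchi-Levi gave a fully polynomial scheme for the nonlinear newsvendor problem when an oracle returns the cumulative distribution function (CDF) of total demand. We ask what can be computed when the markets are dependent and the oracle returns only their *joint* CDF.

We characterize the number of queries needed to estimate the expected payoff of total demand. The result covers every bounded Borel payoff (additive error $\epsilon$) and every positive payoff of bounded elasticity (relative error $\epsilon$), for real demands whose total is known up to a fixed factor of at least 3. In the worst case over $n$, the number is the least size, on a fixed sector of the complex plane, of an analytic function that approximates the payoff. This holds up to a polynomial in that size and $1/\epsilon$, and up to a constant factor in $\epsilon$. For the newsvendor with revenue of bounded elasticity, profit-to-cost ratio $\nu$, and tolerances $\epsilon,\delta$, all at most 1, we give a randomized scheme with $2^{O(1/(\nu\min\{\epsilon,\delta\}))}$ queries, up to logarithms of the data, for every $n$. The exponent is optimal up to a constant. For general convex revenue, and for lot-sizing with dependent periods, every constant-factor approximation needs exponentially many queries.

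*Subject classifications:* stochastic inventory control; dependent demand; query complexity; approximation schemes.

## 1. Introduction

A warehouse that supplies several markets faces the sum of their demands. These demands are rarely independent, and a common way to describe them is by their joint CDF. A copula model has this form. So does a database interface that reports how often demand stayed below a given threshold in every market. Such a description determines the law of total demand, but recovering even the probability of one box by inclusion–exclusion takes $2^n$ evaluations. This paper studies which expectations, and which ordering decisions, can be obtained more cheaply.

Throughout, $D=(D_1,\dots,D_n)$ is a nonnegative random vector and $S=D_1+\dots+D_n$. A *query* at $p\in\mathbb R^n$ returns the exact value
$$F(p)=\operatorname{Prob}(D_1\le p_1,\dots,D_n\le p_n).$$
Algorithms may be adaptive and randomized, and must succeed with probability at least $2/3$.

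### 1.1. Pooled Nonlinear Newsvendor Problem (PNV)

Here demands are integers and $S\le M$. The revenue $r$, salvage value $v$, and ordering cost $c$ are nondecreasing integer-valued functions that vanish at zero and are given by oracles. An order of $y\in\{0,\dots,M\}$ units has expected revenue
$$G(y)=Ef_y(S),\qquad f_y(j)=r(\min\{j,y\})+v(\max\{y-j,0\}),$$
and profit $G(y)-c(y)$. The function $G$ is nondecreasing.

We use the criterion of Halman et al. (2012). Call $y$ *$\nu$-admissible* if $G(y)\ge(1+\nu)c(y)$. For rational $\nu,\delta,\epsilon\in(0,1]$, a *$(\nu,\delta,\epsilon)$-solution* is a $\nu$-admissible order whose profit is at least $1/(1+\epsilon)$ times that of every $\nu(1+\delta)$-admissible order. We write
$$\alpha=\nu\min\{\epsilon,\delta\}.$$

### 1.2. Payoff Estimation Problem

Behind PNV lies the problem of estimating $Ef(S)$ for a given payoff $f$. Here we allow real demands. Fix a positive integer $\kappa$. A weight $w:(0,\infty)\to(0,\infty)$ is *$\kappa$-elastic* if
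$$w(s')\le\max\{s/s',s'/s\}^{\kappa}\,w(s)\qquad\text{for all }s,s'>0.\tag{1}$$
Put $\|f\|=\sup_{s>0}|f(s)|/w(s)$, and let $f$ be a Borel function with $\|f\|\le1$. An *$\epsilon$-estimate* is a number within $\epsilon\,Ew(S)$ of $Ef(S)$. The choice $w\equiv1$ gives additive error, and $w=f$ gives relative error.

For $M\ge3$, let $Q_M(f,\epsilon)$ be the least $q$ such that, for every $n$ and $x>0$, some algorithm with at most $q$ queries gives an $\epsilon$-estimate whenever $S\in[x,Mx]$ almost surely.

Let $\Sigma=\{z\ne0:|\arg z|<3\}$, with angles in radians. Let $\mathcal H$ consist of the analytic functions $g$ on $\Sigma$ that are real on the positive axis and have finite norm $\|g\|_\Sigma=\sup_{z\in\Sigma}|g(z)|/w(|z|)$. The *analytic size* of $f$ is
$$N(f,\epsilon)=\inf\{\|g\|_\Sigma:\ g\in\mathcal H,\ \|f-g\|\le\epsilon\}.$$
Both $Q_M$ and $N$ may be infinite. The letter $C$ denotes positive constants that depend only on $\kappa$ and may change between occurrences.

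### 1.3. Our Results

Our main result, Theorem 3, shows that analytic size determines query complexity. For every $f$ as above and $0<\epsilon\le1/2$,
$$Q_M(f,2\epsilon)\le C\,\frac{(1+N(f,\epsilon))^2}{\epsilon^2}\log\frac M\epsilon,\qquad N(f,C\epsilon)\le\Big(Q_M(f,\epsilon)+\frac1\epsilon\Big)^{C}.$$
Both bounds hold for each individual payoff.

It follows that, for fixed $M$, a number of queries polynomial in $n$ and $1/\epsilon$ suffices exactly when $f$ extends analytically to some sector and is $O(w)$ there. A newsvendor's revenue is constant once demand exceeds stock. So with real demands no nonconstant newsvendor payoff with $\|f\|\le 1$, however smooth, has a fully polynomial estimation scheme.

PNV nevertheless has an approximation scheme. If the payoffs $f_y$ have bounded elasticity, then $2^{O(1/\alpha)}$ queries suffice, up to logarithms of the data, for any number of markets and any nondecreasing ordering cost (Theorem 2). Even for linear revenue, $2^{\Omega(1/\alpha)}$ queries are necessary (Theorem 1). The elasticity assumption cannot be dropped, and no such scheme exists for lot-sizing with dependent periods (Theorems 1 and 4).

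### 1.4. Relevance to Existing Literature

Given the CDF of $S$, Halman et al. (2012, Theorem 4) find a $(\nu,\delta,\epsilon)$-solution in time polynomial in $1/\alpha$ and the input size. In their Remark 1 and §7.3 they also consider subpopulations, which they combine by convolution. This presupposes independence. Later oracle-based schemes, such as that of Halman and Nannicini (2019), also use univariate CDFs.

The closest algorithm we know is due to Arbenz et al. (2011), who compute the law of $S$ from joint CDF values. They prove convergence for $n\le5$ under a bounded density, and for $n\le8$ with extrapolation and further smoothness. Galeotti (2014) extends convergence to every dimension. Each box in this method costs $2^n$ queries. Our upper bounds concern expected payoffs, need no density, and do not depend on $n$.

For 0–1 demands, a query returns the probability of an intersection of events. Linial and Nisan (1990) and Sherstov (2009) use polynomial approximation to determine what low-order intersections reveal. A recent preprint (arXiv:2612.23797) shows that approximating a union within a constant factor takes $2^{\Theta(\sqrt n)}$ adaptive queries over a large universe. Chakrabarty and Huang (2012) prove exponential lower bounds for recognizing coverage functions. To our knowledge, neither a characterization for arbitrary payoffs of a sum nor the complexity of PNV has been given before.

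### 1.5. Technique Used

The upper bound starts from a classical identity, familiar from the method of collective marks (Runnenburg 1965). If $\xi$ has independent unit exponential coordinates, then $EF(\xi/\lambda)=Ee^{-\lambda S}$. We combine it with Cauchy's formula and a localization that controls the variance relative to $Ew(S)$.

The lower bound hides a parity from all queries except those correlated with a random half of the markets. Hidden halves are a standard device for value oracles (Feige et al. 2011). Any successful algorithm then forces certain high-order differences of $f$ to be small, and from these we construct an analytic approximation.

Averaging differences over their step is classical, as are the Jackson and Bernstein arguments we use (DeVore and Lorentz 1993). Beurling (1970) deduced analyticity from small high-order differences. Approximation theory and complex analysis govern other estimation problems as well (Cai and Low 2011, Moitra and Saks 2013). There the limitation is sampling noise, whereas our oracle is exact.

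### 1.6. Organization of the Paper

Section 2 proves the hardness results for PNV. Section 3 develops the estimator, and §4 applies it to PNV. Section 5 proves the characterization. Section 6 treats lot-sizing, and §7 lists open problems.

## 2. Hardness Results

We identify $u\in\{0,1\}^n$ with its support, so $|u|$ is the sum of its coordinates.

**Lemma 1.** *Let $n$ be a multiple of $24$. Let $\phi$ be a polynomial of degree at most $n/24$ such that $\mu(u)=2^{-n}\phi(u)$ is a probability distribution on $\{0,1\}^n$. For $\sigma=\pm1$ and a set $R$ of $n/2$ coordinates, define*
$$\mu_\sigma(u)=\mu(u)\big(1+\sigma(-1)^{|u|}\big),\qquad \mu_{\sigma,R}(u)=\mu(u)\big(1+\sigma(-1)^{|u|}\mathbf 1\{|u\setminus R|\ge n/8\}\big).$$

1. *Both are probability distributions, and $\sum_u|\mu_{\sigma,R}(u)-\mu_\sigma(u)|\le e^{-n/16}\max_u\phi(u)$.*
2. *If $(\sigma,R)$ is uniformly random, an algorithm making $q$ queries to the CDF of $\mu_{\sigma,R}$ outputs $\sigma$ with probability at most $1/2+qe^{-n/64}$.*

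**Proof.** A query either has the trivial answer zero or asks for $\operatorname{Prob}(u\subseteq X)$ for some set $X$. The answers under $\mu_{\sigma,R}$ and $\mu$ differ by
$$\sigma2^{-n}\sum_{u\subseteq X}(-1)^{|u|}\phi(u)\mathbf 1\{|u\setminus R|\ge n/8\}.\tag{2}$$
If $|X\setminus R|<n/8$, every term vanishes. If $|X\cap R|>n/24$, fix $u\setminus R$ and sum over $u\cap R$. Each monomial of $\phi$ omits a variable of $X\cap R$, so the alternating sum is zero.

Taking $X$ to be all coordinates shows that $\mu_{\sigma,R}$ has total mass one. The same cancellation applies to $\mu_\sigma$. The two differ only where $|u\setminus R|<n/8$, an event of uniform probability at most $e^{-n/16}$ by Hoeffding's inequality. This proves part 1.

If (2) is nonzero, then $|X|\ge n/8$ and $|X\cap R|\le|X|/4$. For fixed $X$, this has probability at most $e^{-|X|/8}\le e^{-n/64}$, by the same inequality for sampling without replacement (Hoeffding 1963).

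Fix the algorithm's random choices and run it against the CDF of $\mu$ for at most $q$ queries. With probability at least $1-qe^{-n/64}$ over $R$, expression (2) vanishes for all these queries. The algorithm then gives the same output for both signs. $\square$

The next lemma puts constant probability on a single value of the total demand.

**Lemma 2.** *Let $n=48k$ with $k$ odd. In Lemma 1 one can choose $\phi\le n+1$ so that the numbers $\pi_j=\mu(|u|=n/2+j)$ satisfy $\pi_j=\pi_{-j}$, $\pi_0\ge1/97$, and $\pi_j\le(24/j)^2$ for $j\ne0$.*

**Proof.** Let $T_k$ be the Chebyshev polynomial, and put
$$\Phi(j)=\Big(\frac{T_k(t)}{kt}\Big)^2,\qquad t=\frac j{24k}.$$
Since $k$ is odd, $\Phi$ is an even polynomial of degree $2k-2$ with $\Phi(0)=1$. The identity $|T_k(\sin\theta)|=|\sin k\theta|$ gives $\Phi(j)\le\min\{1,(24/j)^2\}$ for $|j|\le n/2$. Hence $\sum_{|j|\le n/2}\Phi(j)\le97$.

Take $\phi(u)$ proportional to $\Phi(|u|-n/2)$. The central binomial coefficient is the largest one, so $\pi_j\le\pi_0\Phi(j)$, which gives the bounds on $\pi$. That coefficient is at least $2^n/(n+1)$, so $\phi\le n+1$. $\square$

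**Theorem 1.** *The following hold for PNV with 0–1 demands and no salvage value.*

1. *For all $\nu,\delta,\epsilon$ with $\alpha$ below an absolute constant, finding a $(\nu,\delta,\epsilon)$-solution requires $2^{\Omega(1/\alpha)}$ queries, even if revenue is linear and $n=M=O(1/\alpha)$.*
2. *With convex revenue and linear ordering cost, deciding whether positive profit is possible requires $2^{\Omega(n)}$ queries. This holds even if every profitable order has an arbitrarily large profit-to-cost ratio.*

**Proof.** For part 1, put $\Gamma=1/400$. Take the largest $n=48k$, with $k$ odd, such that $\alpha n<\Gamma$. Let $D\sim\mu_{\sigma,R}$ with $\phi$ from Lemma 2, and let $r(j)=j$. We use rational costs, since scaling $r$ and $c$ together makes them integral.

Let $m_\sigma(y)=E_{\mu_\sigma}\min\{|u|,y\}$. Its second difference at $n/2$ is $-\mu_\sigma(|u|=n/2)=-(1+\sigma)\pi_0$. Therefore some $y_0\in\{n/2-1,n/2,n/2+1\}$ satisfies
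$$|m_+(y_0)-m_-(y_0)|\ge\pi_0/2\ge1/194.$$
The midpoint of these two values is $\bar m=E_\mu\min\{|u|,y_0\}$. By Lemma 2, $\bar m\ge n/2-O(\log n)$, so $n/3\le\bar m\le n/2$ for large $n$.

By Lemma 1, $G(y_0)$ is within $n(n+1)e^{-n/16}$ of $m_\sigma(y_0)$. So for large $n$ and every $R$, one sign (the *high* sign) gives $G(y_0)\ge\bar m+\Gamma$, and the other (the *low* sign) gives $G(y_0)\le\bar m-\Gamma$. Both give $G(n)=n/2$, because $\pi$ is symmetric and the cancellation in (2) also applies to $|u|\phi(u)$ when $X$ contains all coordinates.

Suppose first that $\alpha=\nu\delta$. Set $c(y)=\bar m/(1+\nu)$ for $1\le y\le y_0$, and $c(y)=n$ for $y>y_0$. Under the low sign, no positive order is $\nu$-admissible. Under the high sign,
$$(1+\nu+\nu\delta)c(y_0)\le\bar m+\alpha n<G(y_0),$$
so $y_0$ is $\nu(1+\delta)$-admissible and profitable. A solution is therefore positive exactly under the high sign.

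Suppose next that $\alpha=\nu\epsilon$. Put $P=\nu n/(1+2\nu)\le n/3$. Set $c(y)=\bar m-P$ for $1\le y\le y_0$, and $c(y)=n/2-P$ for $y>y_0$. Since $P=2\nu(n/2-P)$, every order with profit at least $P$ is $2\nu$-admissible.

- Under the high sign, $y_0$ earns at least $P+\Gamma$, and larger orders earn at most $P$.
- Under the low sign, $n$ earns $P$, and orders in $[1,y_0]$ earn at most $P-\Gamma$.

As $\epsilon P\le\alpha n<\Gamma$, a solution exceeds $y_0$ exactly under the low sign.

In both cases a solution reveals $\sigma$, and Lemma 1 gives $q\ge e^{n/64}/6$.

For part 2, take $\phi\equiv1$ and $c(y)=y$. Let $r(j)=0$ for $j<n$, and let $r(n)\ge n2^n$ be as large as desired. The event $S=n$ has probability $2^{1-n}$ if $\sigma=1$, and zero otherwise. In the first case $y=n$ is the only profitable order. In the second there is none. Lemma 1 applies again. $\square$

## 3. Analytic Approximation Functions

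### 3.1. Smoothing a Payoff

For $0<\beta\le1$, define
$$[f]_\beta=\sup_{s>0,\ 0<|t|\le1}\frac{|f(se^t)-f(s)|}{|t|^\beta w(s)}.$$
For $W\ge1$, let
$$\omega_W(t)=a_We^{-t^2}\Big(\frac{\sin Wt}{Wt}\Big)^4,\qquad J_Wf(z)=\int_{\mathbb R}f(e^t)\,\omega_W(\ln z-t)\,dt,$$
where $a_W$ makes $\omega_W$ a probability density on $\mathbb R$.

**Lemma 3.** *If $f$ is Borel and $\|f\|<\infty$, then $J_Wf\in\mathcal H$ and*
$$\|J_Wf\|_\Sigma\le Ce^{13W}\|f\|,\qquad\|f-J_Wf\|\le C[f]_\beta W^{-\beta}.$$

**Proof.** Integrating over $|t|\le1/W$ shows that $a_W\le CW$. Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$,
$$|\omega_W(t+\mathrm iy)|\le Ce^{13W}e^{-t^2}\qquad(|y|\le3).\tag{3}$$
Together with (1), this gives analyticity and the first bound.

Splitting a long step into steps of length at most one gives $|f(se^t)-f(s)|\le[f]_\beta|t|^\beta e^{(\kappa+1)|t|}w(s)$ for all real $t$. The Gaussian factor absorbs the exponential, so
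$$\|f-J_Wf\|\le C[f]_\beta\,W\int|t|^\beta\min\{1,(Wt)^{-4}\}\,dt\le C[f]_\beta W^{-\beta}.\qquad\square$$

### 3.2. Estimating an Analytic Payoff

**Proposition 1.** *Let $\|f\|\le1$, $0<\epsilon\le1/2$, and $B\ge1$. Suppose $g\in\mathcal H$ satisfies $\|f-g\|\le\epsilon$ and $\|g\|_\Sigma\le B$. Suppose $S\in\{0\}\cup[1,M]$, and set $f(0)=w(0)=0$. Then $CB^2\epsilon^{-2}\log(M/\epsilon)$ nonadaptive queries suffice for a $2\epsilon$-estimate.*

*The conclusion also holds if each evaluation of $g(z)$ is replaced by an independent unbiased estimate of modulus at most $Bw(|z|)$.*

**Proof.** We construct a random function $Z(u)$ of the demand vector $u$, whose average over $D$ can be computed with a constant number of queries.

*Localization.* Let $b(z)=z/(1+z)^2$. For $t>0$ we have $b(t)\le\min\{t,1/t\}$ and $\int_0^\infty b(t)\,dt/t=1$. On $\Sigma$ we have $|b(z)|\le Cb(|z|)$. By (1),
$$w(s)\,b(s/x)^\kappa\le w(x),\qquad w(x)\,b(s/x)^\kappa\le w(s).\tag{4}$$
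Put
$$\ell=2\kappa+1,\qquad\gamma=\int_0^\infty b(t)^{\ell+\kappa+1}\frac{dt}t,\qquad\eta=\frac{\gamma\epsilon}8,\qquad I=[\eta,M/\eta].$$
For $s\in[1,M]$, each of the two omitted tails below has integral at most $\eta$. Hence
$$\Big|1-\frac1\gamma\int_Ib(s/x)^{\ell+\kappa+1}\frac{dx}x\Big|\le\frac\epsilon4.\tag{5}$$

*Representation by exponentials.* Define $g_x(z)=g(z)b(z/x)^{\kappa+1}$. By (4),
$$|g_x(z)|\le CBw(x)\,b(|z|/x).\tag{6}$$
Apply Cauchy's formula on the sector $|\arg z|\le3\pi/4$. The arcs at zero and infinity contribute nothing, by (6). The two rays are conjugate, so
$$g_x(s)=\frac1\pi\operatorname{Im}\int_0^\infty g_x(z)\,\frac z{s-z}\,\frac{d\tau}\tau,\qquad z=(\mathrm i-1)\tau.$$
If $V_0$ is a unit exponential variable, then $z/(s-z)=(\mathrm i-1)E\,e^{\mathrm iV_0-V_0s/\tau}$.

Draw $x$ from $I$ with density $1/(\Lambda x)$, where $\Lambda=\ln(M/\eta^2)$. Then draw $\tau$ with density $b(\tau/x)/\tau$, draw $V_0$ independently, and put
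$$A=\frac{\operatorname{Im}\big[(\mathrm i-1)e^{\mathrm iV_0}g_x((\mathrm i-1)\tau)\big]}{\pi\,b(\tau/x)}.$$
The preceding formulas give
$$E\big[Ae^{-V_0s/\tau}\mid x\big]=g_x(s),\qquad|A|\le CBw(x).\tag{7}$$
Both statements remain true with an unbiased estimate of $g$ as in the proposition.

*Queries.* Draw further independent unit exponentials $V_1,\dots,V_{2\ell}$, and vectors $\xi^0,\dots,\xi^{2\ell}$ with independent unit exponential coordinates. Put $p^0=\tau\xi^0/V_0$, and $p^j=x\xi^j/V_j$ for $j\ge1$. Define
$$\chi(u)=\prod_{j=0}^{\ell}\mathbf 1\{u\le p^j\}\prod_{j=\ell+1}^{2\ell}\big(1-\mathbf 1\{u\le p^j\}\big),\qquad Z(u)=\frac\Lambda\gamma A\chi(u).$$
Expanding the second product writes $\chi$ as a signed sum of $2^\ell$ indicators of lower orthants. Thus $Y=E_DZ(D)$ is computed exactly by $2^\ell$ queries.

*Mean and variance.* We have $Z(0)=0$. Fix $u\ge0$ with coordinate sum $s\in[1,M]$, and condition on $x,\tau,V_0$. The events $u\le p^j$ are then independent. Their probabilities are $e^{-V_0s/\tau}$ for $j=0$, and $x/(x+s)$ otherwise. So $\chi(u)$ has conditional mean $e^{-V_0s/\tau}b(s/x)^\ell$.

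By (5), (7), and $\|g\|\le2$,
$$|EZ(u)-g(s)|\le\epsilon w(s)/2.$$
By (4) and (7),
$$EZ(u)^2\le CB^2\Lambda\int_0^\infty w(x)^2b(s/x)^{2\kappa+1}\frac{dx}x\le CB^2\Lambda\,w(s)^2.$$
Consequently $|EY-Ef(S)|\le\frac32\epsilon\,Ew(S)$, and Minkowski's integral inequality gives $(EY^2)^{1/2}\le CB\sqrt\Lambda\,Ew(S)$. By Chebyshev's inequality, the average of $CB^2\Lambda/\epsilon^2$ independent copies of $Y$ is a $2\epsilon$-estimate with probability at least $2/3$. $\square$

## 4. An Approximation Scheme for the Pooled Nonlinear Newsvendor Problem

**Assumption 1 (Bounded Elasticity).** *For a fixed known $\kappa$, every $f_y$ satisfies $f_y(j')\le\max\{j/j',j'/j\}^\kappa f_y(j)$ for all integers $1\le j,j'\le M$.*

The assumption holds with $\kappa=1$ if the average price $r(j)/j$ is nonincreasing and no marginal salvage value exceeds $r(M)/M$. Indeed, for $1\le j<y$,
$$-\frac{f_y(j+1)}{j+1}\le-\frac{r(M)}M\le f_y(j+1)-f_y(j)\le\frac{r(j)}j\le\frac{f_y(j)}j,$$
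and $f_y$ is constant from $y$ on. This includes the classical linear revenue and salvage. The assumption does not restrict the ordering cost.

**Theorem 2.** *Under Assumption 1, a $(\nu,\delta,\epsilon)$-solution of PNV can be found with probability at least $2/3$ using*
$$2^{O(1/\alpha)}\operatorname{poly}\big(\log(2+M),\log(2+c(M))\big)$$
*calls to $F,r,v,c$. The running time is $O(n)$ times this bound when real arithmetic, rounding, elementary functions, and uniform random draws have unit cost.*

**Proof.** We first estimate one value $G(y)$. The contribution of $S=0$ is $f_y(0)F(0)$, which is computed exactly. If $f_y(1)=0$, Assumption 1 shows that nothing else contributes.

Otherwise, extend $f_y$ from $\{1,\dots,M\}$ to a function $f$ on $(0,\infty)$. Make $\ln f$ linear in $\ln s$ between consecutive integers, and constant outside $[1,M]$. Then $f$ is $\kappa$-elastic, and with $w=f$ we have $[f]_1\le e^\kappa$. Apply Proposition 1 to $g=J_Wf$ with $W=C/\alpha$. By Lemma 3, we obtain relative error $\alpha/24$ with $2^{O(1/\alpha)}\log(2+M)$ queries.

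To evaluate $g(z)$, draw a standard normal $t$ and divide $f(|z|e^{-t})\,\omega_W(t+\mathrm i\arg z)$ by the normal density at $t$. This estimate is unbiased, and by (1) and (3) its modulus is at most $Ce^{13W}w(|z|)$. Each copy of $Y$ therefore takes $O(1)$ oracle calls and $O(n)$ operations.

Now put $K=1+\alpha/8$. Let $\mathcal Y$ be a $K$-approximation set of $c$ (Halman et al. 2009; see also Halman et al. 2012, Lemma 1). It contains $0$, has size $O(\alpha^{-1}\log(2+c(M)))$, and is found by binary search. For every $y$ it contains some $y'\ge y$ with $c(y')\le Kc(y)$.

For each $y\in\mathcal Y$, take the median of $O(\log(2|\mathcal Y|))$ estimates and divide by $1+\alpha/24$. With probability at least $2/3$, all resulting values satisfy
$$G(y)/K\le\tilde G(y)\le G(y).$$
Among the $y\in\mathcal Y$ with $\tilde G(y)\ge(1+\nu)c(y)$, return one maximizing $\tilde G(y)-c(y)$. This order is $\nu$-admissible.

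Consider any $\nu(1+\delta)$-admissible order, with revenue $G^*$ and cost $c^*$, and let $y'\in\mathcal Y$ correspond to it. Since $(1+\nu)K^2\le1+\nu+\nu\delta$,
$$\tilde G(y')\ge G^*/K\ge(1+\nu)Kc^*\ge(1+\nu)c(y').$$
So $y'$ passes the test. Also $G^*+c^*\le3(G^*-c^*)/\nu$. The returned order thus has profit at least
$$\frac{G^*}K-Kc^*\ge(G^*-c^*)-(K-1)(G^*+c^*)\ge\Big(1-\frac{3\epsilon}8\Big)(G^*-c^*)\ge\frac{G^*-c^*}{1+\epsilon}.\qquad\square$$

## 5. The Query Complexity of an Arbitrary Payoff

We now show that any algorithm for $f$ implies an analytic approximation of $f$. The method of §3.2 is therefore optimal, up to a polynomial and a constant factor in the error, for every payoff with $\|f\|\le1$.

### 5.1. From an Algorithm to an Analytic Approximation

**Proposition 2.** *Let $f$ be Borel with $\|f\|\le1$. Let $n=48k$ with $k$ odd, and suppose $(n+1)e^{-n/16}\le\epsilon\le1/2$. Suppose that in dimension $n$, for every $x>0$, fewer than $e^{n/64}/6$ queries give an $\epsilon$-estimate whenever $S\in[x,3x]$. Then $N(f,C\epsilon)\le e^{Cn}$.*

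**Proof.** *Step 1: certain differences of $f$ are small.* Fix $s>0$ and $h\in[1/(2n),1/n]$. Draw $u\sim\mu_{\sigma,R}$, with $\phi$ from Lemma 2, and set
$$D_l=s\Big(\frac1n+h\Big(u_l-\frac12\Big)\Big),\qquad l=1,\dots,n.$$
These demands are positive, and a query to their CDF can be answered by one query to the CDF of $u$. Their sum is $S=s(1+h(|u|-n/2))\in[s/2,3s/2]$, so $w(S)\le2^\kappa w(s)$.

Since $n/2$ is even, the expectation of $f(S)$ under $\mu_\sigma$ is $a+\sigma\Delta$, where $a=E_\mu f(S)$ and
$$\Delta=\sum_j(-1)^j\pi_jf(s(1+jh)).$$
By part 1 of Lemma 1, passing to $\mu_{\sigma,R}$ changes the expectation by at most $2^\kappa\epsilon w(s)$. An $\epsilon$-estimate is therefore within $2^{\kappa+1}\epsilon w(s)$ of $a+\sigma\Delta$. If $|\Delta|$ exceeded this amount, comparing the estimate with $a$ would reveal $\sigma$, contrary to part 2 of Lemma 1. Hence, for all such $s$ and $h$,
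$$|\Delta|\le2^{\kappa+1}\epsilon\,w(s).\tag{8}$$

*Step 2: averaging over the step isolates $f$.* For $0<|j|\le n/2$, let $I_j$ be the interval with endpoints $1+j/(2n)$ and $1+j/n$. It lies in $[1/2,3/2]$ and has length at least $1/(2n)$. Define
$$L_j\psi(z)=\frac1{|I_j|}\int_{I_j}\psi(zt)\,dt,\qquad L=\sum_{j\ne0}(-1)^j\pi_jL_j.$$
Averaging $\Delta$ over uniform $h$ and using (8) gives
$$\|\pi_0f+Lf\|\le2^{\kappa+1}\epsilon.\tag{9}$$

The operator $L$ maps $\mathcal H$ into itself. For $g\in\mathcal H$ and Borel $\psi$ of finite norm,
$$\|Lg\|_\Sigma\le2^\kappa\|g\|_\Sigma,\qquad\|L\psi\|\le2^\kappa\|\psi\|,\qquad[L\psi]_1\le Cn\|\psi\|.\tag{10}$$
The first two bounds follow from (1). For the third, write $I_j=[t_1,t_2]$. The function $L_j\psi(s)=(s|I_j|)^{-1}\int_{st_1}^{st_2}\psi$ is locally Lipschitz, and almost everywhere
$$s\,(L_j\psi)'(s)=-L_j\psi(s)+\frac{t_2\psi(st_2)-t_1\psi(st_1)}{|I_j|}.$$
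The right side has modulus at most $(1+6n)2^\kappa\|\psi\|w(s)$. Integrating in $\ln s$ proves the third bound.

*Step 3: iteration.* Put $g_0=0$ and
$$g_{l+1}=-\frac1{\pi_0}\big(Lg_l+J_WL(f-g_l)\big).$$
Every $g_l$ lies in $\mathcal H$, and
$$\pi_0(f-g_{l+1})=(\pi_0f+Lf)-\big(L(f-g_l)-J_WL(f-g_l)\big).$$
Recall that $\pi_0\ge1/97$. By (9), (10), and Lemma 3 with $\beta=1$, there are constants $C_1,C_2\ge1$ such that
$$\|f-g_{l+1}\|\le C_1\epsilon+\frac{C_2n}W\|f-g_l\|.$$
Choose $W=2C_2n$. Then $\|f-g_l\|\le2C_1\epsilon+2^{-l}$ for all $l$. In particular these norms are at most $C$, so (10) and Lemma 3 give
$$\|g_{l+1}\|_\Sigma\le C\|g_l\|_\Sigma+Ce^{13W}.$$
Since $2^{-n}\le\epsilon$, we conclude that $\|f-g_n\|\le C\epsilon$ and $\|g_n\|_\Sigma\le e^{Cn}$. $\square$

**Theorem 3.** *Let $w$ be $\kappa$-elastic, and let $f$ be Borel with $|f|\le w$. For all $M\ge3$ and $0<\epsilon\le1/2$,*
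$$Q_M(f,2\epsilon)\le C\,\frac{(1+N(f,\epsilon))^2}{\epsilon^2}\log\frac M\epsilon\qquad\text{and}\qquad N(f,C\epsilon)\le\Big(Q_M(f,\epsilon)+\frac1\epsilon\Big)^C,$$
*where $C$ depends only on $\kappa$.*

**Proof.** Changing the unit of demand preserves (1) and both norms. So the first inequality follows from Proposition 1 with $B=1+N(f,\epsilon)$.

For the second, let $q=Q_M(f,\epsilon)$ be finite. Choose the least $n=48k$, with $k$ odd, such that $q<e^{n/64}/6$ and $(n+1)e^{-n/16}\le\epsilon$. Then $n=O(\log(q+1/\epsilon))$, and Proposition 2 applies. $\square$

### 5.2. Classification of Payoffs

**Corollary 1.** *Fix $f,w,M$ as in Theorem 3, and allow implied constants to depend on them.*

1. *For $0<\beta<1$, we have $Q_M(f,\epsilon)\le2^{O(\epsilon^{-1/\beta})}$ if and only if $[f]_\beta<\infty$.*
2. *The following are equivalent:*
   - *(a) a number of queries polynomial in $n$ and $1/\epsilon$, uniformly in $x$, gives an $\epsilon$-estimate whenever $S\in[x,Mx]$;*
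   - *(b) $Q_M(f,\epsilon)\le\epsilon^{-O(1)}$ for $\epsilon\le1/2$;*
   - *(c) $f$ extends analytically to a sector $|\arg z|<\theta$, for some $\theta>0$, with $|f(z)|=O(w(|z|))$ there.*

**Proof.** Suppose $g\in\mathcal H$ has $\|g\|\le a$ and $\|g\|_\Sigma\le ae^W$, where $W\ge1$. Hadamard's three-lines theorem, applied to $t\mapsto g(|z|e^t)e^{-t^2}$, gives
$$|g(z)|\le Ca\,e^{W|\arg z|/3}\,w(|z|).\tag{11}$$
Cauchy's estimate on discs of radius $1/W$ in the variable $\ln z$ then gives $[g]_1\le CaW$.

*Part 1.* If $[f]_\beta<\infty$, use Lemma 3 and Theorem 3. Conversely, Theorem 3 supplies $g_l\in\mathcal H$ with $g_0=0$, $\|f-g_l\|\le2^{-l}$, and $\|g_l\|_\Sigma\le\exp(O(2^{l/\beta}))$. The differences $\psi_l=g_{l+1}-g_l$ sum to $f$. They satisfy $\|\psi_l\|=O(2^{-l})$ and $[\psi_l]_1=O(2^{-l+l/\beta})$. Thus, for $|t|\le1$,
$$\frac{|f(se^t)-f(s)|}{w(s)}=O\Big(\sum_l2^{-l}\min\{1,2^{l/\beta}|t|\}\Big)=O(|t|^\beta).$$

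*Part 2.* Clearly (b) implies (a). Under (a), the hypotheses of Proposition 2 hold for some $n=O(\log(1/\epsilon))$. We may therefore choose $g_l$ as above with $\|g_l\|_\Sigma\le2^{O(l)}$. By (11), $|\psi_l(z)|=O(2^{-l/2})w(|z|)$ on a sufficiently narrow sector that does not depend on $l$. The series $\sum_l\psi_l$ is then the extension required in (c).

Assume (c). Define $g$ as we defined $J_Wf$, but with the kernel $e^{-t^2}\sin(Wt)/(\pi t)$. As in (3), $\|g\|_\Sigma\le e^{O(W)}$. For $s>0$,
$$g(s)=\int_{\mathbb R}f(se^{-t})e^{-t^2}\,\frac{e^{\mathrm iWt}-e^{-\mathrm iWt}}{2\pi\mathrm it}\,dt.$$
Move the contour to $\operatorname{Im}t=\theta/2$, and then move the term containing $e^{-\mathrm iWt}$ to $\operatorname{Im}t=-\theta/2$. The pole at zero contributes $f(s)$. Both remaining integrals are $O(e^{-W\theta/2})w(s)$. Taking $W=O(\log(1/\epsilon))$ gives $N(f,\epsilon)\le\epsilon^{-O(1)}$, and Theorem 3 gives (b). $\square$

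For example, $\sqrt s$ and $\ln(1+s)$ satisfy (c) with $w=f$. In contrast, an analytic function that is constant on a half-line is constant everywhere, which gives the following.

**Corollary 2.** *If $f$ is as in Theorem 3, is nonconstant, and is constant on some half-line $[y,\infty)$, then condition (a) fails.*

## 6. Extension to Lot-Sizing with Dependent Periods

Let $D_t$ now be the demand in period $t$. A policy chooses an integer order in each period after seeing the earlier demands, and may query $F$ at any time. With linear costs and access to conditional distributions, Levi et al. (2007) obtain a 2-approximation under arbitrary dependence. The joint CDF does not support any comparable guarantee.

**Theorem 4.** *Let the horizon $n$ be a multiple of $48$. Consider lot-sizing with 0–1 demands, zero lead time, free ordering, no disposal, and time-dependent linear holding and backlogging costs. Every policy making at most $e^{n/64}/6$ queries has, on some instance, expected cost at least $e^{n/16}/4$ times the optimum.*

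**Proof.** Use $\mu_{\sigma,R}$ with $\phi\equiv1$ and zero initial inventory. Holding and backlogging each cost one per unit in period $n$, and nothing earlier.

A policy that knows $\sigma$ waits until period $n$. It then orders the accumulated demand plus the value of $D_n$ that makes $(-1)^S=\sigma$. By Lemma 1, its expected cost is at most $e^{-n/16}$.

Now take any policy within the query bound, and let $(\sigma,R)$ be uniform. Keep the oracle of $\mu_{\sigma,R}$, but first draw the actual demands from $\mu_\sigma$. Then $D_1,\dots,D_{n-1}$ are fair coins independent of $(\sigma,R)$, so they can be regarded as the policy's own random choices. If the policy incurs zero cost, the parity of its total order identifies $\sigma$. By Lemma 1, this has probability at most $2/3$.

Drawing the demands from $\mu_{\sigma,R}$ instead changes this probability by at most $e^{-n/16}$. So on some instance the expected cost is at least $1/3-e^{-n/16}\ge1/4$. $\square$

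## 7. Conclusion and Future Research

For payoffs dominated by a weight of bounded elasticity, a joint CDF oracle can estimate the expected payoff of total demand about as well as analytic functions of comparable size can approximate that payoff. For the nonlinear newsvendor with bounded elasticity, the query count need not grow with the number of markets. However, the polynomial dependence on $1/\alpha$ available with the CDF of total demand becomes exponential.

The exponents in Theorems 1–3 match only up to constants, and the sharp constants are open. Our upper bounds are randomized, and an efficient deterministic counterpart of Theorem 2 would be of interest. Finally, the hard distributions rely on parity. It is natural to ask whether a positive dependence condition, such as association, restores a fully polynomial scheme.
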